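\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}

\title{Large Scale Empirical Risk Minimization via Blockwise Truncation:\\
Newton Steps at a Cost Additive in Sample Size and Truncation Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study empirical risk minimization (ERM) with many samples and many variables. The truncated adaptive Newton method of Eisen, Mokhtari, and Ribeiro solves a sequence of growing ERM problems, keeping at each stage the $k$ Hessian eigenvalues that are not negligible next to the regularization. Its rank $k$ matrix is cheap to invert but expensive to find. We prove that, with $n$ samples, finding it or any other constant factor approximation of the Hessian can require $\Omega(nk)$ single-sample Hessian-vector products. We then show that the Newton step itself needs only $\tO(n+k_*)$ products, where $k_*\le k$ is given by a more aggressive truncation rule. The dimension and the condition number enter through logarithms, and the sum of the discarded eigenvalues does not enter at all. The step uses $\tO(np+pk_*^2)$ arithmetic operations in dimension $p$. The number of products is optimal, up to logarithms, for every nontrivial upper bound on the spectrum. For self-concordant losses with statistical accuracy $O(1/n)$, the resulting method reaches the accuracy of all $N$ samples with $\tO(N+k_*)$ single-sample evaluations, and the regularization constant need not dominate the smoothness constant.
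\end{abstract}

\section{Introduction}

Many learning tasks ask for $p$ parameters that minimize an expected loss, given $N$ samples from an unknown distribution. The expectation is replaced by a sample average, and the resulting empirical risk minimization (ERM) problem needs to be solved only up to its \emph{statistical accuracy}. Adaptive sample size methods take advantage of this by solving a sequence of growing problems, each started from the solution of the last. The idea has been combined with Newton's method \citep{ada,dyna}, variance reduction \citep{adasvrg}, conjugate gradients \citep{dance}, and quasi-Newton updates for strongly convex losses \citep{adaqn}. The $k$-Truncated Adaptive Newton ($k$-TAN) method of \citet{ktan} keeps only the $k$ leading eigenpairs of the Hessian. Their main theorem gives conditions under which one such step per stage preserves statistical accuracy. The conditions require the regularization constant to dominate the smoothness constant, and the total cost is $O(Np^2)$.

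Cheaper ways to compute the step are now known. To compare them, consider a stage with $n$ samples and condition number $\kappa$, and count products of one sample Hessian with a vector. Accelerated variance reduction needs $\tO(n+\sqrt{n\kappa})$ products \citep{katyusha}, which is nearly linear only when $\kappa=\tO(n)$. Conjugate gradients remove $k$ outlying eigenvalues in about $k$ iterations \citep{axelsson}, for a total of $\tO(nk)$. Low rank preconditioners \citep{newsamp,gonen,sketchy} multiply a batch Hessian by at least $k$ vectors. When $\kappa\ge n$ the batch may have to contain the whole sample, and the cost is again $nk$. Additive costs are known when the data matrix is explicit, both for running time \citep{dy,ds} and for communication \citep{ghadiri}. Those methods read or sketch the rows of that matrix. A general loss has sample Hessians of high rank and does not come with such a factorization.

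In this paper we show that, for general losses, the product $nk$ can be replaced by the sum $n+k$. This cannot be achieved by approximating the Hessian more cleverly, because every constant factor approximation costs $\Omega(nk)$ products in the worst case. We instead split the sample into blocks and build a low rank matrix that dominates each block \emph{separately}. It may be a poor approximation of their sum, but it is enough for a variance reduced solver. The resulting Blockwise Truncated Adaptive Newton (B-TAN) method computes a step with $\tO(n+k_*)$ products, where $k_*\le k$, and we prove a matching lower bound. To our knowledge no earlier method attains this rate. Throughout, $\tO$ hides logarithms of the sample size, dimension, condition number, accuracy, and failure probability.

\section{Problem Formulation}

Let $L(x):=\E_Z[f(x,Z)]$ be an expected loss on $\R^p$ with minimizer $x^*$. For samples $z_1,\dots,z_N$, write $f_i(x):=f(x,z_i)$ and $L_n:=\frac1n\sum_{i\le n}f_i$. As in \citet{ktan}, the statistical accuracy is a positive nonincreasing sequence $V_n$ such that, with high probability,
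\begin{equation}\label{eq:stat}
\sup_x|L(x)-L_n(x)|\le V_n .
\end{equation}
We fix a sample that satisfies \eqref{eq:stat} at the sizes in use, so the success probabilities of our method refer to its own randomness. For a constant $c>0$, define the regularized risk and its suboptimality by
\[
R_n(x):=L_n(x)+\frac{cV_n}{2}\|x\|^2,\qquad S_n(x):=R_n(x)-R_n(x_n^*),
\]
where $x_n^*$ minimizes $R_n$. A stage receives $x_m$ with $S_m(x_m)\le V_m$ and must return $x_n$ with $S_n(x_n)\le V_n$ for some $n>m$.

At a given point $x$ we abbreviate
\[
\lambda:=cV_n,\qquad H_i:=\nabla^2f_i(x),\qquad H:=\frac1n\sum_{i=1}^nH_i,\qquad H_\lambda:=H+\lambda I,\qquad b:=\nabla R_n(x).
\]
The Newton step is $h^*:=-H_\lambda^{-1}b$. With $\|h\|_A^2:=h^TAh$, we call $h$ an \emph{$\epsilon$-Newton step} if
\begin{equation}\label{eq:inexact}
\|h-h^*\|_{H_\lambda}\le\epsilon\|h^*\|_{H_\lambda}.
\end{equation}
A \emph{product} is one evaluation of $H_iv$ for a chosen index $i$ and vector $v$. Automatic differentiation computes it at a constant multiple of the cost of $\nabla f_i$. All computations are in exact arithmetic.

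Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $H$, and put $\mu_j=0$ for $j>p$. For a parameter $\rho\in(0,1]$, the $k$-TAN method replaces $H$ by its best approximation of rank
\begin{equation}\label{eq:oldrank}
k:=\min\{j\ge0:\ \mu_{j+1}\le\rho\lambda\}.
\end{equation}
Our costs are governed by the rank
\begin{equation}\label{eq:rank}
k_*:=\min\bigl\{j\ge0:\ \mu_{j+1}\le\lambda\max\{1,j/n\}^2\bigr\}.
\end{equation}
Clearly $k_*\le k$ for every $\rho$. Both ranks can be far smaller than the effective dimension $\tr(HH_\lambda^{-1})$ that governs sketching methods, since the latter also counts the total mass of the small eigenvalues.

\section{Blockwise Truncated Adaptive Newton (B-TAN) Method}

Fix a rank budget $r\ge1$ and set
\begin{equation}\label{eq:params}
g:=\min\{r,n\},\qquad \tau:=\lambda\max\{1,r/n\}^2 .
\end{equation}
Split the $n$ samples into $g$ blocks of size at most $\lceil n/g\rceil$. Let $A_j$ be the sum of $H_i/n$ over block $j$, so that $H=\sum_jA_j$. We maintain low rank matrices $B_j$, initially zero, along with
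\[
B:=\sum_{j=1}^gB_j,\qquad P:=B+\tau I .
\]
The blocks are visited in order. In block $j$, power iteration looks for a vector $v$ whose residual curvature $v^T(A_j-B_j)v$ exceeds $3v^TPv$. If it finds one, we set
\begin{equation}\label{eq:sr1}
B_j\leftarrow B_j+\frac{yy^T}{v^Ty},\qquad y:=(A_j-B_j)v,
\end{equation}
and search again. Otherwise we leave the block for good. Curvature found in one block enlarges $P$ for all later blocks, which is what keeps the total number of updates small. If that number reaches $r$, we double the budget and start over.

After the last block, we write the quadratic model $q(h):=\frac12h^TH_\lambda h+b^Th$ as
\begin{equation}\label{eq:split}
q=\frac1g\sum_{j=1}^g\phi_j+\psi,\qquad
\phi_j(h):=\frac g2h^T(A_j-B_j)h,\qquad
\psi(h):=\frac12h^T(B+\lambda I)h+b^Th .
\end{equation}
We minimize it with the Katyusha method of \citet{katyusha} in the variable $P^{1/2}h$. Algorithm~\ref{alg} lists the steps. It needs no information about the spectrum. With its output $h$, the \emph{full} and \emph{damped} B-TAN updates are
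\begin{equation}\label{eq:update}
x^+=x+h\qquad\text{and}\qquad x^+=x+\frac{h}{4+2\sigma_n|b^Th|^{1/2}},
\end{equation}
where $\sigma_n$ is defined in \eqref{eq:sc} below.

\begin{algorithm}[t]
\caption{B-TAN step}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} gradient $b$, regularization $\lambda$, accuracy $\epsilon\in(0,1)$, failure probability $\delta\in(0,1)$.
\FOR{$r=1,2,4,\dots$}
\STATE Set $g,\tau$ by \eqref{eq:params}, set $s=\lceil\log_2(8r^2\sqrt p/\delta)\rceil$, form the blocks, and set all $B_j=0$.
\FOR{$j=1,\dots,g$}
\LOOP
\STATE Draw $v_0\sim\mathcal N(0,P^{-1})$. Compute $v=[P^{-1}(A_j-B_j)]^sv_0$ and $y=(A_j-B_j)v$.
\STATE \textbf{Test:} if $v^Ty\le3v^TPv$, leave block $j$.
\STATE Apply \eqref{eq:sr1} and update $P$. If this is update number $r$, move to the next budget.
\ENDLOOP
\ENDFOR
\STATE Run Katyusha on \eqref{eq:split} from $h=0$ to expected relative suboptimality $\epsilon^2\delta/2$. \textbf{Return} $h$.
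\ENDFOR
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. Formula \eqref{eq:sr1} is the symmetric rank one update, applied to each summand as in partitioned and incremental quasi-Newton methods \citep{griewank,iqn}. \citet{greedy} choose update directions by their relative curvature. Counting updates with a determinant is familiar from online row sampling \citep{online}, and \citet{gonen} pair a low rank preconditioner with variance reduction. What we add is that blockwise domination suffices, and that its cost depends only on the leading eigenvalues of the sum.

We keep the first two assumptions of \citet{ktan}. Their third assumption, on the deviation of gradients, is not needed.

\begin{assumption}\label{as1}
Each $f(\cdot,z)$ is convex and has an $M$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as2}
Each $f(\cdot,z)$ is three times continuously differentiable and self-concordant, that is, $|\nabla^3f(x,z)[h,h,h]|\le2(h^T\nabla^2f(x,z)h)^{3/2}$ for all $x$ and $h$.
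\end{assumption}

Let $\sigma_n>0$ be any constant such that
\begin{equation}\label{eq:sc}
|\nabla^3R_n(x)[h,h,h]|\le2\sigma_n\bigl(h^T\nabla^2R_n(x)h\bigr)^{3/2}\qquad\text{for all }x,h.
\end{equation}
Proposition~\ref{prop:sc} shows that $\sigma_n^2=\min\{n,M/(cV_n)\}$ is always valid, and this is our only use of the inequality in Assumption~\ref{as2}. The analysis of \citet{ktan} takes $\sigma_n=1$. That does not follow from Assumption~\ref{as2} alone, since averaging one loss with $n-1$ affine losses multiplies its constant by $\sqrt n$. We therefore keep $\sigma_n$ explicit.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold. Let $m<n$, let $S_m(x_m)\le V_m$, and put $K:=5+\frac c2\|x^*\|^2(1-V_n/V_m)$.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:cond}
36\,\sigma_n^2K^2V_m^2\le V_n,
\end{equation}
then one full update from $x_m$ with $\epsilon=\frac19\sqrt{V_n/(KV_m)}$ gives $S_n(x_n)\le V_n$ with probability at least $1-\delta$.
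\item[(b)] Whether or not \eqref{eq:cond} holds, $T:=\lceil84\sigma_n^2KV_m\rceil+\lceil21\ln(KV_m/V_n)\rceil$ damped updates with $\epsilon=1/4$ give $S_n(x_n)\le V_n$ with probability at least $1-T\delta$.
\item[(c)] Let $k_*$ be the rank \eqref{eq:rank} at the point being updated, and put
\[
\bar r:=2\max\{1,\ k_*\log_2(2+M/\lambda)\},\qquad \Lambda:=\log\frac{2p\bar r}{\epsilon\delta}.
\]
On every run, the update uses $n$ sample gradients and
\[
O\bigl((n\log\bar r+\bar r)\Lambda\bigr)=\tO(n+k_*)
\]
products. It performs $\tO(np+pk_*^2)$ further arithmetic operations and stores $O(p\bar r)$ numbers.
\end{enumerate}
\end{theorem}

Part (c) is the main gain over Theorem~1 of \citet{ktan} and over the later methods. As an example, take $k=n$, $p\ge n^2$, and $\kappa:=1+M/\lambda=n^3$. Forming the Hessian takes $np\ge n^3$ products, and the bounds $nk$ and $\sqrt{n\kappa}$ both equal $n^2$. B-TAN uses $\tO(n)$.

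The hypotheses are also simpler. For $\sigma_n=1$, condition \eqref{eq:cond} is, up to a numerical factor, the quadratic term in the second condition of \citet{ktan}. The terms involving $\rho$ are gone, and so is their first condition, which forces $c\ge32M$. A more accurate step no longer needs a larger rank. For instance, if $\sigma_n\le1$ and $V_n=1/n$, then \eqref{eq:cond} permits $n$ of order $m^2$, whereas $k$-TAN would need $\rho=O(m^{-1/2})$ in \eqref{eq:oldrank} to meet its second condition. For quadratic losses $\sigma_n$ can be taken arbitrarily small and \eqref{eq:cond} always holds.

Summing over stages gives the cost of the whole method.

\begin{corollary}\label{cor}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold, $N=2^Jm_0$, and $V_m\le2V_{2m}$ for all $m$. Start from a point with $S_{m_0}(x_{m_0})\le V_{m_0}$, double the sample size at each stage, and use the damped updates. Let $\bar k$ bound $k_*$ at the points visited, and put
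\[
K_0:=5+\tfrac c4\|x^*\|^2,\qquad T_0:=K_0\max_{m_0\le n\le N}\sigma_n^2V_n+\log K_0 .
\]
With any prescribed high probability, the method returns $x_N$ with $S_N(x_N)\le V_N$. It uses $O(T_0N)$ sample gradients, $\tO(T_0(N+\bar k))$ products, and $\tO(T_0p(N+\bar k^2))$ further operations.
\end{corollary}

If $V_n=O(1/n)$, the choice $\sigma_n^2=n$ gives $T_0=O(1+c\|x^*\|^2)$. The smoothness constant $M$ then appears explicitly only in logarithms.

\section{Convergence Analysis}

We first record two properties of the risks $R_n$. We then show that Algorithm~\ref{alg} stops early, that it returns an $\epsilon$-Newton step, and that such steps reach statistical accuracy. All proofs are in the Appendix.

\subsection{Preliminaries}

The first proposition bounds the self-concordance constant. Its second estimate uses regularization in the same way as \citet{disco}.

\begin{proposition}\label{prop:sc}
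Under Assumptions~\ref{as1} and~\ref{as2}, inequality \eqref{eq:sc} holds with $\sigma_n^2=n$ and with $\sigma_n^2=M/(cV_n)$.
\end{proposition}

The second is a version of the warm start bound of \citet{ada}.

\begin{proposition}\label{prop:warm}
If $m<n$ and $S_m(x_m)\le V_m$, then $S_n(x_m)\le KV_m$, with $K$ as in Theorem~\ref{thm:main}.
\end{proposition}

This is the only place where \eqref{eq:stat} is used. Theorem~\ref{thm:main} holds equally for any $K\ge3$ such that $S_n(x_m)\le KV_m$.

\subsection{Analysis of B-TAN}

The central estimate counts the rank one updates.

\begin{lemma}\label{lem:count}
Throughout Algorithm~\ref{alg} we have $0\preceq B_j\preceq A_j$. If $t\ge1$ updates are made under one budget, then
\begin{equation}\label{eq:det}
4^t<\prod_{l=1}^t\Bigl(1+\frac{\mu_l}{\tau}\Bigr).
\end{equation}
Consequently the algorithm returns with a budget $r\le\bar r$.
\end{lemma}

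The right side of \eqref{eq:det} has $t$ factors rather than $p$. An eigenvalue below $\tau$ contributes a factor of at most $2$, while each update needs a factor of $4$. The small eigenvalues therefore cannot sustain the updates, however many of them there are.

\begin{lemma}\label{lem:solve}
Algorithm~\ref{alg} returns an $\epsilon$-Newton step with probability at least $1-\delta$. On every run, its products, operations, and storage obey the bounds in Theorem~\ref{thm:main}(c).
\end{lemma}

It remains to bound the progress made by an $\epsilon$-Newton step. This part follows the usual analysis of inexact Newton methods \citep{disco,sketch}.

\begin{lemma}\label{lem:newton}
Let $S_n(x)\le S$ and let $h$ be an $\epsilon$-Newton step at $x$.
\begin{enumerate}
\item[(i)] If $\epsilon\le0.3$ and $\sigma_n\sqrt S\le0.1$, then $\sqrt{S_n(x+h)}\le\frac32\epsilon\sqrt S+5\sigma_nS$.
\item[(ii)] If $\epsilon\le1/4$, the damped update decreases $S_n$ by at least $\min\{1/(84\sigma_n^2),\ S_n(x)/21\}$.
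\end{enumerate}
\end{lemma}

\section{Lower Bounds}

In this section an algorithm knows $n$, $p$, $\lambda$, and $b$. It accesses arbitrary positive semidefinite matrices $H_1,\dots,H_n$ through products. It may be randomized and adaptive, and it may compute without limit between products. Its cost is the largest number of products that it makes. No separate bound is placed on $M$.

The first result shows that \eqref{eq:rank} is the right truncation rule.

\begin{theorem}\label{thm:lower}
Fix $n$, $\lambda$, and $\bar\mu_1\ge\dots\ge\bar\mu_p\ge0$ with $\bar\mu_1>\lambda$, and let $k_*$ be the rank \eqref{eq:rank} of this sequence. Suppose an algorithm returns a $\frac1{200}$-Newton step with probability at least $2/3$ whenever $\mu_j\le\bar\mu_j$ for all $j$. Then its cost is $\Omega(n+k_*)$, with an absolute constant.
\end{theorem}

For the losses $f_i(x)=\frac12x^TH_ix+b^Tx$, a sample gradient carries the same information as a product. The bound therefore also applies to first order methods that reduce the suboptimality by a fixed large factor. The proof places independent Wishart matrices, the hard instances of \citet{braverman}, in separate coordinate blocks as in \citet{lan}. Lower bounds for a single matrix with outlying singular values are given by \citet{dem}.

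The second result shows that methods which approximate the Hessian cannot match Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:matrix}
Let $n,k\ge1$, $\rho\in(0,1]$, $\Gamma\ge1$, and $p\ge10^4(n+\Gamma)k$. Suppose that, whenever $\mu_{k+1}\le\rho\lambda$, an algorithm returns with probability at least $2/3$ a symmetric matrix $Q$ with $Q\preceq H_\lambda\preceq\Gamma Q$. Then its cost exceeds $10^{-5}\rho nk/\Gamma$.
\end{theorem}

The matrix of $k$-TAN has this property with $\Gamma=2$, so for fixed $\rho$ every implementation of it needs $\Omega(nk)$ products. A cruder approximation does not close the gap. Building it and then running $\sqrt\Gamma$ preconditioned full batch iterations costs $\Omega(nk/\Gamma+n\sqrt\Gamma)=\Omega(nk^{1/3})$.

\section{Discussion}

We have shown that a Newton step costs $n+k_*$ products, up to logarithmic factors, and that such steps carry an adaptive sample size scheme to statistical accuracy. Omitting logarithms, the alternatives for one step compare as follows.
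\begin{itemize}
\item Ada Newton and $k$-TAN form the Hessian, which takes $np$ products and $np^2$ operations.
\item Conjugate gradients and low rank preconditioners take $nk$ products in the worst case.
\item Accelerated variance reduction takes $n+\sqrt{n\kappa}$ products. It is the better choice when $\kappa=O(n)$, and \citet{adasvrg} show how to use variance reduction with growing samples in that regime.
\item B-TAN takes $n+k_*$ products and $np+pk_*^2$ operations for every $\kappa$.
\end{itemize}
The gain thus concerns ill-conditioned problems whose sample Hessians have high rank. When each $H_i$ has rank one, a single random product reveals it, and the explicit matrix solvers of \citet{dy} and \citet{ds} become available. Our lower bounds concern worst case data, and we do not claim that the factor $T_0$ in Corollary~\ref{cor} is optimal. We have not studied rounding errors or run experiments.

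\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:sc}}

Put $a_i:=h^T\nabla^2f_i(x)h$ and $a:=h^T\nabla^2R_n(x)h=\frac1n\sum_ia_i+cV_n\|h\|^2$. By Assumption~\ref{as2}, the left side of \eqref{eq:sc} is at most $\frac2n\sum_ia_i^{3/2}$. This is at most $\frac2n(\sum_ia_i)^{3/2}\le2\sqrt n\,a^{3/2}$. Since $a_i\le M\|h\|^2\le Ma/(cV_n)$, it is also at most $2\sqrt{M/(cV_n)}\,a^{3/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:warm}}

From $R_n(x_n^*)\le R_n(x^*)$, the optimality of $x^*$ for $L$, and \eqref{eq:stat}, we get
\[
\tfrac{cV_n}2\bigl(\|x_n^*\|^2-\|x^*\|^2\bigr)\le L_n(x^*)-L_n(x_n^*)\le2V_n .
\]
Hence $\frac c2\|x_n^*\|^2\le\frac c2\|x^*\|^2+2$. Using $|L_n-L_m|\le V_m+V_n$ twice, together with $V_n\le V_m$ and $S_m(x_m)\le V_m$,
\begin{align*}
R_n(x_m)&\le R_m(x_m)+V_m+V_n\le R_m(x_n^*)+2V_m+V_n\\
&\le R_n(x_n^*)+3V_m+2V_n+\tfrac c2(V_m-V_n)\|x_n^*\|^2 .
\end{align*}
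Substituting the bound on $\|x_n^*\|^2$ gives $S_n(x_m)\le KV_m$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Suppose $E:=A_j-B_j\succeq0$ before an update. The update occurs only if $v^Ty>3v^TPv\ge0$, so it is well defined. For every $u$, the Cauchy--Schwarz inequality gives $(u^TEv)^2\le(u^TEu)(v^TEv)$. This says that $yy^T/(v^Ty)\preceq E$, so $0\preceq B_j\preceq A_j$ is preserved. In particular $0\preceq B\preceq H$.

Cauchy--Schwarz also gives $(v^Ty)^2\le(v^TPv)(y^TP^{-1}y)$. Each update therefore multiplies $\det P$ by
\[
1+\frac{y^TP^{-1}y}{v^Ty}\ \ge\ 1+\frac{v^Ty}{v^TPv}\ >\ 4 .
\]
After $t$ updates, $\det(I+B/\tau)>4^t$. The matrix $B$ has rank at most $t$, and its $l$-th eigenvalue is at most $\mu_l$ because $B\preceq H$. This proves \eqref{eq:det}.

Now let $r$ be the first power of two with $r\ge\bar r/2$, so that $r\le\bar r$. Since $r\ge k_*$, definitions \eqref{eq:rank} and \eqref{eq:params} give $\tau\ge\mu_{k_*+1}$. Also $\tau\ge\lambda$ and $\mu_1\le M$. If $r$ updates were made under this budget, \eqref{eq:det} would give
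\[
4^r<(1+M/\lambda)^{k_*}\,2^r\le2^{\bar r/2}\,2^r\le4^r,
\]
which is impossible. The algorithm thus returns at this budget or earlier. \qed

\subsection{Proof of Lemma~\ref{lem:solve}}

\emph{The tests.} Condition on the history before a test, and put $C:=P^{-1/2}(A_j-B_j)P^{-1/2}\succeq0$. Call the test wrong if it leaves the block although $\|C\|>6$. We have $u:=P^{1/2}v=C^s\xi$, where $\xi:=P^{1/2}v_0$ is standard Gaussian. Work in an eigenbasis of $C$, with eigenvalues $c_1\ge c_2\ge\cdots$, and suppose $c_1>6$. Since $c_l^{2s}(c_l-3)\ge-3^{2s+1}$ for every $l$,
\[
v^Ty-3v^TPv=\sum_l\xi_l^2c_l^{2s}(c_l-3)\ \ge\ 3^{2s+1}\bigl(4^s\xi_1^2-\|\xi\|^2\bigr).
\]
A wrong test thus requires $|\xi_1|/\|\xi\|\le2^{-s}$. A coordinate of a uniform unit vector in $\R^p$ lies in $[-t,t]$ with probability at most $t\sqrt p$ \citep{dixon}. Each test is therefore wrong with probability at most $\delta/(8r^2)$.

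Budget $r$ involves at most $g+r\le2r$ tests. Summing over $r=1,2,4,\dots$, the probability that any test is wrong is at most $\delta/2$. Suppose none is. After block $j$ is left, $B_j$ stays fixed and $P$ only grows. The final matrices then satisfy
\begin{equation}\label{eq:dom}
0\preceq A_j-B_j\preceq6P\qquad\text{for all }j .
\end{equation}

\emph{The solver.} We use Theorem~2.1 of \citet{katyusha} in the following form. Let $q=\frac1g\sum_{j\le g}\phi_j+\psi$, where each $\phi_j$ is convex with a $\beta$-Lipschitz gradient and $\psi$ is $\alpha$-strongly convex. For $\zeta\in(0,1)$, Katyusha reduces the expected suboptimality to $\zeta$ times its initial value using
\[
O\bigl((g+\sqrt{g\beta/\alpha})\log(2/\zeta)\bigr)
\]
gradients of individual $\phi_j$, proximal steps for $\psi$, and vector operations.

In the variable $P^{1/2}h$, inequality \eqref{eq:dom} gives $\beta=6g$. Since $B+\lambda I\succeq(\lambda/\tau)P$, we may take $\alpha=\lambda/\tau$. By \eqref{eq:params}, $g\sqrt{\tau/\lambda}=r$. With $\zeta=\epsilon^2\delta/2$, the solver is thus run for a fixed number $O(r\Lambda)$ of steps. Since $q(h)-q(h^*)=\frac12\|h-h^*\|_{H_\lambda}^2$ and the start is $h=0$, Markov's inequality shows that \eqref{eq:inexact} fails with conditional probability at most $\delta/2$.

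\emph{Products.} Multiplying by one $A_j$ takes at most $2n/g$ products, and $rn/g=\max\{n,r\}$. The tests under budget $r$ thus use at most $4(s+1)\max\{n,r\}$ products, where $s=O(\Lambda)$. By Lemma~\ref{lem:count}, the sum over all budgets is $O((n\log\bar r+\bar r)\Lambda)$. The solver adds $O(\max\{n,\bar r\}\Lambda)$.

\emph{Operations and storage.} Store $B=ZZ^T$ through its at most $r$ columns, each labeled by its block. By the Sherman--Morrison formula, $P^{-1}$ equals $I/\tau$ minus at most $r$ rank one terms, and it can be applied or updated in $O(pr)$ operations. The vector $v_0=P^{-1}(\sqrt\tau\,\xi'+Z\xi'')$, with independent standard Gaussians $\xi',\xi''$, has covariance $P^{-1}$.

Before running the solver, compute a thin singular value decomposition of $Z$ in $O(pr^2)$ operations. Then $P^{-1/2}$ and the proximal map of $\psi$ in the new variable can each be applied in $O(pr)$ operations. Each budget involves $O(r\Lambda)$ applications of these maps, and accumulating the result of a product costs $O(p)$. The total is $O(p(n\log\bar r+\bar r^2)\Lambda)$ operations with $O(p\bar r)$ storage. \qed

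\subsection{Proof of Lemma~\ref{lem:newton}}

By \eqref{eq:sc}, $F:=\sigma_n^2R_n$ is self-concordant with the standard constant. Write $\|\cdot\|_x$ for the norm given by $\nabla^2F(x)$, and let $\nu:=\|h^*\|_x$ be the Newton decrement. Define $\omega(t):=t-\ln(1+t)$ and $\omega_*(t):=-t-\ln(1-t)$. We use the following facts from \citet[Section~4.1]{nesterov}. If $a:=\|w\|_x<1$, then
\begin{gather}
(1-a)^2\nabla^2F(x)\preceq\nabla^2F(x+w)\preceq(1-a)^{-2}\nabla^2F(x),\label{eq:f1}\\
F(x+w)\le F(x)+\nabla F(x)^Tw+\omega_*(a).\label{eq:f2}
\end{gather}
Moreover $F(x)-\min F\ge\omega(\nu)$, and $F(x)-\min F\le\omega_*(\nu)$ when $\nu<1$. We also use the elementary bounds $\omega(t)\ge t^2/(2+2t)$ and $\omega_*(t)\le t^2/(2-2t)$.

(i) Put $u:=\sigma_n\sqrt S\le0.1$, so that $\omega(\nu)\le u^2$. The inequality $e^{\sqrt2u}\ge1+\sqrt2u+u^2$ gives $\omega(\sqrt2u+u^2)\ge u^2$. Hence $\nu\le\sqrt2u+u^2\le1.52u$, and $a:=\|h\|_x\le(1+\epsilon)\nu\le2u\le0.2$. Write
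\[
\nabla F(x+h)=\nabla^2F(x)(h-h^*)+\int_0^1\bigl[\nabla^2F(x+th)-\nabla^2F(x)\bigr]h\,dt .
\]
In the norm dual to $\|\cdot\|_x$, the first term is at most $\epsilon\nu$. By \eqref{eq:f1}, the second is at most $a\int_0^1[(1-ta)^{-2}-1]\,dt=a^2/(1-a)$. Applying \eqref{eq:f1} once more, the decrement $\nu_+$ at $x+h$ satisfies
\[
\nu_+\le\frac{\epsilon\nu}{1-a}+\frac{a^2}{(1-a)^2}\le1.9\,\epsilon u+6.25\,u^2\le\frac18 .
\]
It follows that $\sigma_n\sqrt{S_n(x+h)}\le\sqrt{\omega_*(\nu_+)}\le0.76\,\nu_+\le\frac32\epsilon u+5u^2$. Divide by $\sigma_n$.

(ii) The number $-\nabla F(x)^Th=(h^*)^T\nabla^2F(x)h$ is at least $\frac34\nu^2$. It therefore equals $\hat\nu^2$, where $\hat\nu:=\sigma_n|b^Th|^{1/2}$. Also $\|h\|_x\le\frac54\nu\le2\hat\nu$. For the step size $t=1/(4+2\hat\nu)$, inequality \eqref{eq:f2} shows that $F$ decreases by at least
\[
t\hat\nu^2-\omega_*(2t\hat\nu)=\omega(\hat\nu/2)\ge\omega(\nu/3).
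\]
If $\nu\ge1/2$, this is at least $\omega(1/6)\ge1/84$. If $\nu<1/2$, it is at least $\nu^2/21$, while $F(x)-\min F\le\omega_*(\nu)\le\nu^2$. Divide by $\sigma_n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

Put $S:=KV_m$. Then $S\ge3V_n$, and $S_n(x_m)\le S$ by Proposition~\ref{prop:warm}.

For (a), condition \eqref{eq:cond} reads $\sigma_nS\le\sqrt{V_n}/6$, which implies $\sigma_n\sqrt S\le1/(6\sqrt3)<0.1$. Also $\epsilon\le1/9$. By Lemmas~\ref{lem:solve} and~\ref{lem:newton}(i), with probability at least $1-\delta$,
\[
\sqrt{S_n(x_n)}\le\tfrac16\sqrt{V_n}+\tfrac56\sqrt{V_n}=\sqrt{V_n}.
\]

For (b), all $T$ calls to Algorithm~\ref{alg} succeed with probability at least $1-T\delta$. Lemma~\ref{lem:newton}(ii) then applies to every update. At most $84\sigma_n^2S$ updates can decrease $S_n$ by $1/(84\sigma_n^2)$ or more. Each of the others multiplies $S_n$ by at most $e^{-1/21}$, and there are at least $21\ln(S/V_n)$ of them. Hence $S_n(x_n)\le V_n$. Part (c) is contained in Lemma~\ref{lem:solve}.

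For the corollary, $V_m\le2V_n$ gives $K\le K_0$ and $T=O(T_0)$ at every stage. The sample sizes sum to at most $2N$, and there are $J\le\log_2N$ stages. Divide the allowed failure probability among the $O(JT_0)$ updates and add the costs in (c). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The term $n$.} Take $b=-\lambda e_1$. If all $H_i$ vanish, then $h^*=e_1$. If $H_i=n\lambda e_1e_1^T$ for one uniformly random $i$ and the others vanish, then $h^*=e_1/2$. Both inputs are admissible, and no answer is correct for both. With $t$ products, the two runs can be coupled to agree with probability at least $1-t/n$. Hence $t\ge n/3$.

Put $d:=\lfloor(k_*-1)/(1000n)\rfloor$. If $d<10^6$, then $k_*=O(n)$ and we are done. Assume $d\ge10^6$. It suffices to show that the cost exceeds $10^{-6}nd/2$.

\emph{Wishart facts.} Let $\mathcal W_d$ be the law of $W=XX^T$, where $X\in\R^{d\times(d+4)}$ has independent standard Gaussian entries. This law is rotation invariant, $1/(W^{-1})_{11}\sim\chi^2_5$, and
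\begin{equation}\label{eq:bartlett}
W=\begin{pmatrix}w&\sqrt w\,\xi^T\\ \sqrt w\,\xi&\xi\xi^T+W'\end{pmatrix}
\end{equation}
with independent $w\sim\chi^2_{d+4}$, $\xi\sim\mathcal N(0,I_{d-1})$, and $W'\sim\mathcal W_{d-1}$ \citep[Section~3.2]{muirhead}. Further, $\E W^{-1}=I/3$ and $\E W^{-2}=(d+3)I/12$ \citep{rosen}. Finally, a $d_1\times d_2$ standard Gaussian matrix has norm above $\sqrt{d_1}+\sqrt{d_2}+t$ with probability at most $e^{-t^2/2}$ \citep{davidson}.

\emph{One matrix.} Fix $a\in\R^d$, and let $\mathcal V$ be the span of $t\le d$ vectors that are adaptively multiplied by $W\sim\mathcal W_d$. We claim that, in every dimension $d$,
\begin{equation}\label{eq:progress}
\E\max_{h\in\mathcal V}\bigl(2a^Th-h^TWh\bigr)\le\frac{t\|a\|^2}{d+3-t}.
\end{equation}
We use induction on $t$, the case $t=0$ being trivial. Condition on the internal randomness and rotate so that the first vector is $e_1$. Split $a=(a_1,a_2)$ and $h=(h_1,h_2)$ as in \eqref{eq:bartlett}. Maximizing over $h_1$ leaves
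\[
\frac{a_1^2}{w}+2(a')^Th_2-h_2^TW'h_2,\qquad a':=a_2-\frac{a_1\xi}{\sqrt w}.
\]
The first product reveals $(w,\xi)$, and each later product can be simulated by one product with $W'$. We have $\E[a_1^2/w]=a_1^2/(d+2)$ and
\[
\E\|a'\|^2=\|a_2\|^2+a_1^2\,\frac{d-1}{d+2}\le\|a\|^2 .
\]
The induction hypothesis for $(d-1,t-1)$, applied conditionally on $(w,\xi)$, now gives \eqref{eq:progress}.

\emph{The instance.} Draw $W_1,\dots,W_n$ independently from $\mathcal W_d$, and replace $W_i$ by $dI$ if $\|W_i\|>9d$. A given matrix is replaced with probability below $0.01$. Put $\gamma:=10^{-5}/d$. Let $H_i$ equal $(n\lambda/\gamma)W_i$ on the $i$-th group of $d$ coordinates and vanish elsewhere. Let $b$ equal $-(\lambda/\gamma)e_1$ on each group and vanish elsewhere.

The matrix $H$ has rank $nd\le k_*\le p$ and norm at most $10^6d^2\lambda$. Minimality in \eqref{eq:rank} gives $\bar\mu_{k_*}>\lambda((k_*-1)/n)^2\ge10^6d^2\lambda$, so the input is admissible. After dividing by $\lambda/\gamma$, group $i$ contributes $Y_i:=e_1^T(W_i+\gamma I)^{-1}e_1$ to $\|h^*\|^2_{H_\lambda}$. If $h^{(i)}$ is the corresponding part of the output, its contribution to the squared error is
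\[
D_i:=Y_i-2e_1^Th^{(i)}+(h^{(i)})^T(W_i+\gamma I)h^{(i)}\ \ge0 .
\]

Call $i$ lucky if $H_i$ is used in at most $10^{-6}d$ products and $D_i<10^{-3}$. To bound the probability of this, consider the run in which $W_i$ is never replaced, and regard the other matrices as internal randomness. Stop the run before it exceeds $10^{-6}d$ products with $H_i$. If it finishes, multiply $W_i$ by $h^{(i)}$ as well. At most $2\cdot10^{-6}d$ vectors are used, and we let $\mathcal V$ be their span. By Markov's inequality, the Wishart facts, and \eqref{eq:progress}, each of the inequalities
\[
(W_i^{-1})_{11}\ge\frac1{500},\qquad
\gamma\|W_i^{-1}e_1\|^2\le\frac1{2000},\qquad
\max_{h\in\mathcal V}\bigl(2e_1^Th-h^TW_ih\bigr)\le\frac1{2000}
\]
fails with probability at most $0.01$. Since $Y_i\ge(W_i^{-1})_{11}-\gamma\|W_i^{-1}e_1\|^2$, together they give $D_i\ge10^{-3}$ whenever the run finishes. Allowing for replacement, $i$ is lucky with probability at most $0.04$.

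By Markov's inequality, at most $n/4$ indices are lucky with probability at least $0.84$. Since $\E Y_i\le1/3+1/d\le1/2$, we have $\sum_iY_i\le5n$ with probability at least $0.9$. Suppose both events occur and the cost is at most $10^{-6}nd/2$. At least $n/2$ indices are then used at most $10^{-6}d$ times, and at least $n/4$ of these are not lucky. The squared relative error is therefore at least $(n/4000)/(5n)>200^{-2}$. The algorithm fails with probability at least $0.74$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}

\emph{The instance.} View $\R^{nk}$ as $n$ groups of $k$ coordinates. Let $E_i$ be the projection onto group $i$, and let $\Pi$ be the projection onto the $k$-dimensional space of vectors whose groups are all equal. Let $G\in\R^{p\times nk}$ have independent $\mathcal N(0,1/p)$ entries. Define
\[
C:=\frac\rho2I+100\,\Gamma\,\Pi,\qquad H_i:=n\lambda\,GC^{1/2}E_iC^{1/2}G^T,
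\]
so that $H=\lambda GCG^T$. By the Gaussian norm bound above, $\|G\|^2\le2$ with probability at least $0.99$. On this event $\mu_{k+1}\le\rho\lambda$ and
\begin{equation}\label{eq:trace}
\tr H_\lambda\le\lambda(p+nk+200\,\Gamma k)\le2\lambda p .
\end{equation}

Suppose the algorithm makes $t\le10^{-5}\rho nk/\Gamma$ products. When it asks for $H_iv$, we reveal $G^Tv$ and then $GC^{1/2}w$, where $w:=E_iC^{1/2}G^Tv$. These determine the answer. Let $\mathcal V$ be the span of the vectors $v$, let $\mathcal D$ be the span of the vectors $w$, and put $\mathcal Y:=C^{1/2}\mathcal D$. Write $\Pi_{\mathcal U}$ for the projection onto a subspace $\mathcal U$.

Given the transcript, including the internal randomness, the matrix $\Pi_{\mathcal V^\perp}G\Pi_{\mathcal Y^\perp}$ has the law of $\Pi_{\mathcal V^\perp}G'\Pi_{\mathcal Y^\perp}$ for an independent copy $G'$ of $G$. This follows by induction. After a rotation determined by the past, each observation exposes at most one row or one column of the unexposed Gaussian submatrix, and the rest of that submatrix is independent of it.

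\emph{An unexplored direction.} Each $w$ is supported on one group, so $\mathcal D$ has an orthonormal basis of at most $t$ vectors that are each supported on one group. Any such unit vector $e$ has $\|\Pi e\|^2=1/n$. Thus $\tr(\Pi\,\Pi_{\mathcal D})\le t/n$, and the transcript determines a unit vector $u$ in the range of $\Pi$ with $\|\Pi_{\mathcal D}u\|^2\le t/(nk)$. For $w\in\mathcal D$ we have
\[
(u^TC^{1/2}w)^2\le\Bigl(\frac\rho2+100\,\Gamma\Bigr)\frac t{nk}\|w\|^2,\qquad \|C^{1/2}w\|^2\ge\frac\rho2\|w\|^2 .
\]
Therefore $\|\Pi_{\mathcal Y}u\|^2\le201\,\Gamma t/(\rho nk)\le0.01$.

\emph{The output is wrong in that direction.} Put $z:=\Pi_{\mathcal V^\perp}G\Pi_{\mathcal Y^\perp}u$. Given the transcript, $z$ is a centered Gaussian with covariance $\|\Pi_{\mathcal Y^\perp}u\|^2\,\Pi_{\mathcal V^\perp}/p$. Since $p\ge10^4$ and $\dim\mathcal V\le10^{-3}p$, Chebyshev's inequality gives $\|z\|\ge0.9$ with probability at least $0.99$. If also $\|G\|^2\le2$, then
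\[
u^TG^Tz=\|z\|^2+(G\Pi_{\mathcal Y}u)^Tz\ge\|z\|\bigl(\|z\|-0.1\sqrt2\bigr)\ge0.68,
\]
and so $z^TH_\lambda z\ge100\,\Gamma\lambda\,(u^TG^Tz)^2\ge46\,\Gamma\lambda$.

The output $Q$ is determined by the transcript. If it is correct and $\|G\|^2\le2$, then $Q\succeq0$ and, by \eqref{eq:trace}, $\tr Q\le2\lambda p$. For any transcript whose output has these two properties, the conditional mean of $z^TQz$ is at most $2\lambda$, so $z^TQz\le40\lambda$ with probability at least $0.95$. Correctness would then give $z^TH_\lambda z\le40\,\Gamma\lambda$, contradicting the previous bound. Hence the event that $\|G\|^2\le2$ and $Q$ is correct has probability at most $0.06$. The hypothesis requires it to have probability at least $0.99\cdot2/3$. \qed

\end{document}
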